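# Symmetric Entropy Regions Are Shannon-Tight or Not Semialgebraic, for All but Finitely Many Permutation Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a permutation group of degree $n$ that is intransitive with $n\ge4$, imprimitive with $n\ge 8$, or primitive with $n\ge550$. We prove that the $G$-symmetric almost entropic region either equals its Shannon outer bound or is not semialgebraic, and we determine which case occurs. In the second case no finite system of linear or polynomial inequalities describes the region. In degrees six and seven, this case covers every intransitive group for which Li, Liu and Chen showed that Shannon-type inequalities do not suffice.

## I. Introduction

Put $N=\{1,\dots,n\}$. A finite-valued random vector $(X_i)_{i\in N}$ has the *entropy function* $\mathbf h(A)=H(X_A)$, $A\subseteq N$. These functions form the *entropy region* $\Gamma_n^*$, whose closure $\overline{\Gamma_n^*}$ is the *almost entropic region*. The Shannon-type inequalities cut out a polyhedral cone $\Gamma_n\supseteq\overline{\Gamma_n^*}$, the *polymatroidal region* [1].

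The two cones agree for $n\le3$ [2]. For $n\ge4$ they differ [3], and $\overline{\Gamma_n^*}$ is not polyhedral [4]. Gómez, Mejía and Montoya [5] proposed a way to show that it is not even semialgebraic. A recent proof of this appears in [6], where distributions arising from Ruzsa–Szemerédi graphs are played against the exponential inequalities of Dougherty, Freiling and Zeger [7].

Symmetry can remove this complexity. For $G\le S_n$, let $\Psi_G^*$ and $\Psi_G$ be the $G$-invariant parts of $\Gamma_n^*$ and $\Gamma_n$, and call $G$ *Shannon-tight* if $\overline{\Psi_G^*}=\Psi_G$. Chen and Yeung [8] determined the Shannon-tight products of symmetric groups. Apte, Chen and Walsh [9] determined the Shannon-tight groups of degrees 4 and 5, and Li, Liu and Chen [10] those of degrees 6 and 7. For the other groups, these classifications show that at least one more inequality is needed. They do not say whether finitely many suffice. The non-semialgebraicity of $\overline{\Gamma_n^*}$ does not decide this either, since its linear sections can be polyhedral.

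We answer this question for three families of groups.

- An intransitive group of degree $n\ge4$ is Shannon-tight if it fixes a point and is set-transitive on the other points. Otherwise $\overline{\Psi_G^*}$ is not semialgebraic (Theorem 4).
- For a transitive imprimitive group of degree $n\ge8$, $\overline{\Psi_G^*}$ is not semialgebraic (Theorem 5).
- For a primitive group of degree $n\ge550$ other than $A_n$ and $S_n$, $\overline{\Psi_G^*}$ is not semialgebraic (Theorem 5).

Thus, apart from finitely many permutation groups, either the Shannon-type inequalities describe $\overline{\Psi_G^*}$ or no finite system of polynomial inequalities does. The conclusion $\overline{\Psi_G^*}\ne\Psi_G$ of [10] is strengthened in this way for 37 of its 49 conjugacy classes of degree 6 and for 86 of its 90 classes of degree 7. The other 16 classes are transitive, and we do not decide whether their regions are semialgebraic.

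Section II fixes notation and lists the known results that we use. Section III gives a criterion for non-semialgebraicity and a construction, and applies them first to intransitive and then to transitive groups.

## II. Preliminaries

Logarithms are to base 2. We write unions by juxtaposition, so that $Kab=K\cup\{a,b\}$.

### A. Orbit structure

The orbit of $A\subseteq N$ under $G\le S_n$ is $\mathcal O_G(A)=\{\sigma(A):\sigma\in G\}$. The family of these orbits is the *orbit structure* of $G$. The group is *set-transitive* if any two subsets of the same size lie in one orbit.

**Definition 1.** A set $P\subseteq N$ with $2\le|P|\le n-2$ is *$G$-separated* if $|P\setminus P'|\ge4$ for every $P'\in\mathcal O_G(P)$ other than $P$.

**Example 1.** A $G$-invariant set with $2\le|P|\le n-2$ is separated. Two octads of the Steiner system $S(5,8,24)$ share at most four points, so an octad is $M_{24}$-separated.

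### B. Symmetries in the entropy space

The group acts on set functions by $\sigma(\mathbf h)(A)=\mathbf h(\sigma(A))$. With $\mathrm{fix}_G$ the fixed subspace,
$$\Psi_G^*=\Gamma_n^*\cap\mathrm{fix}_G,\qquad \Psi_G=\Gamma_n\cap\mathrm{fix}_G .$$
Both regions depend only on the orbit structure of $G$.

The set $\overline{\Gamma_n^*}$ is a convex cone [2], and its relative interior lies in $\Gamma_n^*$ [11, Thm. 1]. The average
$$\mathbf h^G=\frac1{|G|}\sum_{\sigma\in G}\sigma(\mathbf h)$$
of a relative interior point is again a relative interior point, so it lies in $\Psi_G^*$. By continuity, $\mathbf h^G\in\overline{\Psi_G^*}$ for every $\mathbf h\in\overline{\Gamma_n^*}$. Hence $\overline{\Psi_G^*}=\overline{\Gamma_n^*}\cap\mathrm{fix}_G$, a closed convex cone.

We use the following three theorems.

**Theorem 1** [8, Thm. 1]. *For $n\ge4$, the groups $S_n$ and $S_1\times S_{n-1}$ are Shannon-tight.*

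**Theorem 2** [12]. *The set-transitive groups of degree at least 3 are the symmetric groups, the alternating groups, and $\mathrm{AGL}_1(5)$, $\mathrm{PGL}_2(5)$, $\mathrm{PGL}_2(8)$, $\mathrm{P\Gamma L}_2(8)$, of degrees $5,6,9,9$.*

**Theorem 3** [13, Thm. 1.1], [14, Cor. 2]. *A primitive group $G$ of degree $n>24$ satisfies one of the following.*

1. *$(A_m)^r\le G\le S_m\,\mathrm{wr}\,S_r$ in the product action on $r$-tuples of $k$-subsets of $\{1,\dots,m\}$, where $r\ge1$, $1\le k\le m/2$ and $n=\binom mk^r$.*
2. *$|G|<n^{1+\log n}$, and every element of prime order fixes at most $n/\sqrt3$ points.*

Theorem 3 depends on the classification of finite simple groups. We need it only for primitive groups.

### C. Semialgebraic sets

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities with real coefficients. A function is semialgebraic if its graph is. We need two standard facts [15].

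- By the Tarski–Seidenberg theorem, sets defined from semialgebraic sets by quantifying over real variables are semialgebraic.
- A positive semialgebraic function on an interval $(0,x_0)$ is asymptotic to $\kappa x^r$ as $x\to0$, for some $\kappa>0$ and some rational $r$.

## III. Symmetric Entropy Regions That Are Not Semialgebraic

### A. A criterion

A *frame* is a tuple $\varphi=(K;a,b,c,d)$, where $K\subseteq N$ and $a,b,c,d$ are distinct points outside $K$. Permutations act on frames componentwise. For a set function $\mathbf h$, write
$$I(u;v|L)=\mathbf h(Lu)+\mathbf h(Lv)-\mathbf h(L)-\mathbf h(Luv).$$
A frame defines three linear functionals of $\mathbf h$:
$$
\begin{aligned}
\square_\varphi&=I(c;d|Ka)+I(c;d|Kb)+I(a;b|K)-I(c;d|K),\\
\alpha_\varphi&=I(a;c|Kd)+I(b;c|Kd)+I(a;d|Kc)+I(b;d|Kc),\\
\beta_\varphi&=I(a;c|Kd)+I(b;c|Kd)+I(c;d|Ka)+I(c;d|Kb).
\end{aligned}
$$
The last two are nonnegative on $\Gamma_n$. The first is the Ingleton expression, and it expands to
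$$
\begin{aligned}
\square_\varphi={}&\mathbf h(Kac)+\mathbf h(Kad)+\mathbf h(Kbc)+\mathbf h(Kbd)+\mathbf h(Kcd)\\
&-\mathbf h(Kc)-\mathbf h(Kd)-\mathbf h(Kab)-\mathbf h(Kacd)-\mathbf h(Kbcd).
\end{aligned}\tag{1}
$$

The next lemma gives exponential inequalities of the type introduced in [7, Thm. 10]. The halving argument for $\alpha$ also appears in [16], [17]. We claim no novelty for the lemma, and prove both cases for completeness.

**Lemma 1.** *For every frame $\varphi$, each $\eta\in\{\alpha,\beta\}$, every $\mathbf h\in\overline{\Gamma_n^*}$ and every integer $s\ge1$,*
$$\square_\varphi(\mathbf h)+2s\,\eta_\varphi(\mathbf h)+\frac{\mathbf h(N)}{2^s-1}\ge0 .$$

*Proof.* By continuity we may assume that $\mathbf h$ is entropic. Condition on each value of $X_K$ and average. It then suffices to treat four random variables $a,b,c,d$, with $K=\emptyset$ and with $H(abcd)$ in place of $\mathbf h(N)$.

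Call $z$ *auxiliary* if it is jointly distributed with $(c,d)$. We always extend the distribution so that $I(z;ab|cd)=0$. Then the following refinement of the inequality of [18] holds:
$$
\begin{aligned}
&\square+I(c;d|z)+I(z;c|d)+I(z;d|c)\\
&\quad=I(a;b|z)+I(z;cd|ab)+\sum_{y\in\{a,b\}}\big[I(c;d|yz)+I(z;y|c)+I(z;y|d)\big].
\end{aligned}\tag{2}
$$
To check (2), put $J(A)=I(z;A)$, so that $J(A)=J(cd)$ whenever $A\supseteq cd$. The left side is
$$I(c;d|a)+I(c;d|b)+I(a;b)+3J(cd)-2J(c)-2J(d).$$
On the right, the first two terms sum to $I(a;b)+J(cd)-J(a)-J(b)$, and the bracket equals $I(c;d|y)+J(cd)+J(y)-J(c)-J(d)$. The two sides agree.

Define
$$
\begin{aligned}
\mu(z)&=I(c;d|z),&\nu(z)&=I(z;c|d)+I(z;d|c)&&\text{if }\eta=\alpha,\\
\mu(z)&=I(z;d|c),&\nu(z)&=I(z;c|d)+I(c;d|z)&&\text{if }\eta=\beta .
\end{aligned}
$$
We claim that for every auxiliary $z$ there is an auxiliary $z'$ with
$$2\mu(z')\le\square+\mu(z)+\nu(z),\qquad \nu(z')\le\nu(z)+2\eta. \tag{3}$$

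Let $\eta=\alpha$. Choose $y\in\{a,b\}$ minimizing $I(c;d|yz)$, and put $z'=(y,z)$. The first inequality follows from (2). For the second, $I(z;y|cd)=0$ gives $I(yz;c|d)\le I(y;c|d)+I(z;c|d)$, and the same holds with $c$ and $d$ exchanged.

Let $\eta=\beta$. Choose $y\in\{a,b\}$ minimizing $I(z;y|c)$. Let $d'$ be such that $(c,y,d')$ has the law of $(c,y,d)$ and $I(z;d'|cy)=0$. Define $z'$ by giving $(c,d,z')$ the law of $(c,d',z)$. Then $\mu(z')=I(z;d'|c)\le I(z;y|c)$, so (2) gives the first inequality.

For the second, put $\rho(u,w)=I(c;u|w)+I(c;w|u)$. If $I(u;w|cv)=0$, then
$$I(c;w|u)\le I(c;v|u)+I(c;w|uv)\le I(c;v|u)+I(c;w|v),$$
and by symmetry $\rho(u,w)\le\rho(u,v)+\rho(v,w)$. Applying this to $(z,d,y)$ and to $(z,y,d')$ gives
$$\nu(z')=\rho(z,d')\le\rho(z,d)+2\rho(d,y)\le\nu(z)+2\beta .$$
This proves (3).

Start with $z_0$ constant if $\eta=\alpha$, and with $z_0=d$ if $\eta=\beta$. Then $\nu(z_0)=0$ and $\mu(z_0)\le H(abcd)$. Iterate (3) to obtain $z_1,\dots,z_s$, and put $\theta=\square+2s\eta$. For $t<s$ we have $\nu(z_t)\le2s\eta$, so $\mu(z_{t+1})-\theta\le(\mu(z_t)-\theta)/2$. Hence
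$$-\theta\le\mu(z_s)-\theta\le2^{-s}(H(abcd)-\theta),$$
which is the assertion. ∎

The next lemma transfers the strategy of [5], [6] to symmetric regions.

**Lemma 2.** *Let $G\le S_n$, let $\varphi$ be a frame, and let $\eta\in\{\alpha,\beta\}$. Suppose that for every sufficiently large $C$ there is $\mathbf h\in\Gamma_n^*$ with*
$$\sum_{\sigma\in G}\big[\square_{\sigma\varphi}(\mathbf h)+C\eta_{\sigma\varphi}(\mathbf h)\big]<0. \tag{4}$$
*Then $\overline{\Psi_G^*}$ is not semialgebraic.*

*Proof.* For $x>0$ let
$$f(x)=\max\{-\square_\varphi(\mathbf g):\ \mathbf g\in\overline{\Psi_G^*},\ \mathbf g(N)\le1,\ \eta_\varphi(\mathbf g)\le x\}.$$
The maximum is taken over a nonempty compact set. Lemma 1 with $s=\lceil\log(1/x)\rceil+1$ gives $f(x)=O(x\log(1/x))$ as $x\to0$.

Let $\mathbf h$ satisfy (4), and let $\mathbf g$ be $\mathbf h^G$ scaled so that $\mathbf g(N)=1$. Then $-\square_\varphi(\mathbf g)>C\eta_\varphi(\mathbf g)$. We have $\eta_\varphi(\mathbf g)>0$, since otherwise Lemma 1 with $s\to\infty$ would give $\square_\varphi(\mathbf g)\ge0$. Scaling $\mathbf g$ down shows that $f(x)>Cx$ for $0<x\le\eta_\varphi(\mathbf g)$. As $C$ is arbitrarily large, $f(x)/x\to\infty$ as $x\to0$.

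If $\overline{\Psi_G^*}$ were semialgebraic, then $f$ would be semialgebraic, and so $f(x)\sim\kappa x^r$ with $\kappa>0$. The upper bound forces $r\ge1$ and the lower bound forces $r<1$, a contradiction. ∎

### B. Groups with a separated set

Condition (4) involves all images of a frame, so a construction on four variables is not enough. The next lemma controls many frames at once. Its use of the Euclidean norm goes back to Behrend [19]. For $|P|=|Q|=2$ it gives distributions of Ruzsa–Szemerédi type, as used in [6], and we claim no novelty for that case.

Let $P$ and $Q$ be disjoint finite sets, each with at least two elements. A frame $(K;a,b,c,d)$ on $P\cup Q$ is

- *active* if $Kab=P$ and $c,d\in Q$;
- *neutral* if $|P\setminus Kabcd|\ge2$ and $|K\cap Q|\ge2$.

**Lemma 3.** *Let $C>0$. For every sufficiently large prime $\ell$ there are random variables $(X_v)_{v\in P\cup Q}$, all with values in one finite vector space $W$ over $\mathrm{GF}(\ell)$, such that*

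1. *$\square_\varphi+C\alpha_\varphi\le-C$ for every active frame $\varphi$;*
2. *$\square_\varphi+C\alpha_\varphi\le1$ for every neutral frame $\varphi$;*
3. *$X_A$ is independent of $X_Q$ whenever $A\subseteq P$ and $|A|\le|P|-2$.*

*Proof.* Identify $P$ with $\{1,\dots,p\}$. For an integer $m\ge2$ put
$$B=\{1,\dots,m\}^m,\qquad \Lambda=\log|B|=m\log m,$$
$$\delta=m\log(2p+1)+\log\big((p+1)m^3\big).$$
Since $\delta=O(m)$, we can fix $m$ so that
$$-\Lambda+4(C+1)\delta<-C. \tag{5}$$
Below, $o(1)$ refers to $\ell\to\infty$.

**The variables.** Let $T$ and $R$ be independent and uniform on $B$. For $j\in B$ and $b\in P$ define the integers
$$u_j=\|j-T\|^2,\qquad v_j=\langle j-T,R\rangle,\qquad \lambda_b(j)=bu_j-v_j .$$
Note that $u_T=v_T=0$, and that $u_j\neq0$ for $j\ne T$. Take $\ell$ so large that reduction modulo $\ell$ is injective on the finite set consisting of $0,\dots,p$ and all possible values of these integers.

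Let $W=\mathrm{GF}(\ell)^B$ and write $X_v=(x_{vj})_{j\in B}$. Given $(T,R)$, do the following independently for each $j\in B$.

- Draw $w_j$ uniformly from $\mathrm{GF}(\ell)$.
- Draw $(x_{ij})_{i\in P}$ uniformly from the solutions of
$$\sum_{i\in P}x_{ij}=u_jw_j,\qquad \sum_{i\in P}i\,x_{ij}=v_jw_j. \tag{6}$$
- If $j\ne T$, put $x_{cj}=w_j$ for every $c\in Q$. If $j=T$, let the $x_{cj}$, $c\in Q$, be fresh independent uniform elements.

Any two of the unknowns in (6) can be solved for uniquely in terms of the others. So for $A\subseteq P$ with $|A|\le p-2$, the vector $X_A$ is uniform and independent of $(T,R,X_Q)$. This proves 3).

**Two facts about the random function $\lambda_b$.** We have
$$\lambda_b(j)=b\|j\|^2-\langle j,2bT+R\rangle+\big(b\|T\|^2+\langle T,R\rangle\big).$$
The vector $2bT+R$ takes at most $((2p+1)m)^m$ values, and the last term takes at most $(p+1)m^3$ values. Hence
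$$H(\lambda_b)\le\Lambda+\delta. \tag{7}$$
Second, $(T,\lambda_b)$ determines $R$. Indeed, it determines every $v_j$. In each coordinate direction $T$ has a neighbour $j\in B$ at distance 1, and for this $j$ the number $v_j$ is the corresponding coordinate of $R$, up to a known sign.

**A formula for the entropies.** Let $A\subseteq P\cup Q$. Given $(T,R)$, the vector $X_A$ is uniform on a subspace $V_A\subseteq W^A$. The random subspace $V_A$ takes at most $|B|^2$ values.

Estimate $V_A$ from $X_A$ by choosing, among these values, one of least dimension that contains $X_A$. A wrong subspace of dimension at most $\dim V_A$ meets $V_A$ in a proper subspace of $V_A$. So the estimate fails with probability at most $|B|^2/\ell$. By Fano's inequality, $H(V_A|X_A)=o(1)$, and therefore
$$H(X_A)=\mathbb E[\dim V_A]\log\ell+H(V_A)+o(1). \tag{8}$$

**Active frames.** Put $D=(p-1)|B|$. The table gives the equations defining $V_A$, its dimension, and a random variable that determines $V_A$ and is determined by it. The other sets in (1) are obtained by exchanging $a$ with $b$, or $c$ with $d$, or both.

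| $A$ | equations of $V_A$ | $\dim V_A$ | $V_A$ is equivalent to |
|---|---|---|---|
| $Kc$ | none | $D$ | a constant |
| $Kac$ | $\sum_{i\in Ka}(b-i)x_{ij}=\lambda_b(j)x_{cj}$ for all $j$ | $D$ | $\lambda_b$ |
| $Kcd$ | $x_{cj}=x_{dj}$ for $j\ne T$ | $D+1$ | $T$ |
| $Kacd$ | those of the two preceding rows | $D+1$ | $(T,R)$ |
| $Kab$ | $\sum_{i\in P}(iu_j-v_j)x_{ij}=0$ for $j\ne T$, and $\sum_{i\in P} x_{iT}=\sum_{i\in P} i\,x_{iT}=0$ | $D-1$ | $(T,R)$ |

The first and third rows follow from the proof of 3). The second comes from eliminating $x_{bj}$ in (6), and it holds at $j=T$ because $\lambda_b(T)=0$. In the fourth row, $V_A$ determines $\lambda_b$ and $T$, and hence $R$.

The last row comes from eliminating $w_j$ in (6), which is possible for $j\ne T$ because $u_j\ne0$. Here $T$ is recognized as the only index carrying two equations. At a neighbour $j$ of $T$ the equation has coefficients proportional to $(i-v_j)_{i\in P}$, which determines $v_j$. So $V_A$ also determines $R$.

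Substitute (8) into (1). The multiples of $\log\ell$ cancel, and (7) gives
$$\square_\varphi=2H(\lambda_a)+2H(\lambda_b)-5\Lambda+o(1)\le-\Lambda+4\delta+o(1).$$
In the same way,
$$I(a;c|Kd)=H(\lambda_b)+\Lambda-2\Lambda+o(1)\le\delta+o(1),$$
and the other three terms of $\alpha_\varphi$ obey the same bound. Now 1) follows from (5).

**Neutral frames.** Let $K\subseteq A\subseteq Kabcd$. Then $|A\cap P|\le p-2$ and $|A\cap Q|\ge2$. So $V_A$ is defined by $x_{yj}=x_{y'j}$ for $y,y'\in A\cap Q$ and $j\ne T$, and it is equivalent to $T$. By (8),
$$H(X_A)=\big(|B|\,|A\cap P|+|A\cap Q|+|B|-1\big)\log\ell+\Lambda+o(1).$$
Up to $o(1)$, this is a constant plus an additive function of $A$. Hence every conditional mutual information in $\square_\varphi$ and $\alpha_\varphi$ is $o(1)$, which proves 2). ∎

**Lemma 4.** *If $G\le S_n$ has a separated set, then $\overline{\Psi_G^*}$ is not semialgebraic.*

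*Proof.* Let $P$ be separated, put $Q=N\setminus P$, and fix an active frame $\varphi=(K;a,b,c,d)$. Let $\sigma\in G$. If $\sigma(P)=P$, then $\sigma\varphi$ is active.

Otherwise $|\sigma(P)\cap Q|=|P\setminus\sigma(P)|\ge4$. The set $\sigma(K)$ is $\sigma(P)$ with two points removed, so it contains at least two points of $Q$. The set $\sigma(Kabcd)$ is $\sigma(P)$ with two points added, so it misses at least two points of $P$. Thus $\sigma\varphi$ is neutral.

For the variables of Lemma 3, the sum in (4) with $\eta=\alpha$ is therefore at most $-C+|G|$. This is negative for $C>|G|$, and Lemma 2 applies. ∎

### C. Intransitive groups

**Theorem 4.** *Let $G\le S_n$ be intransitive, with $n\ge4$. If $G$ fixes a point and is set-transitive on the other $n-1$ points, then $\overline{\Psi_G^*}=\Psi_G$. Otherwise $\overline{\Psi_G^*}$ is not semialgebraic.*

*Proof.* In the first case $G$ has the orbit structure of $S_1\times S_{n-1}$, and Theorem 1 applies. The remaining groups fall into two families.

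**$G$ has an invariant set $P$ with $2\le|P|\le n-2$.** The set $P$ is separated, and Lemma 4 applies.

**$G$ has no such set.** Then every orbit on $N$ has size $1$ or $n-1$, and there is at most one fixed point. So $G$ fixes a point $c$ and is transitive on $N'=N\setminus\{c\}$. By assumption it is not set-transitive on $N'$.

Let $r\ge2$ be least such that $G$ has more than one orbit on the $r$-subsets of $N'$. Colour these subsets $G$-invariantly with two colours, using both. Any $r$-set can be reached from any other by exchanging one point at a time. So two sets of different colours have the form $Kuv$ and $Kuw$, with $|K|=r-2$.

Exactly two of $Kuv,Kuw,Kvw$ have the same colour. Let $\mathcal F$ be that colour class, and rename $u,v,w$ as $a,b,d$, in a suitable order, so that
$$Kad\in\mathcal F,\qquad Kbd\in\mathcal F,\qquad Kab\notin\mathcal F. \tag{9}$$
Put $\varphi=(K;a,b,c,d)$. By the minimality of $r$, all $(r-1)$-subsets of $N'$ lie in the same number $t\ge1$ of members of $\mathcal F$.

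The following construction extends the well-known Ingleton violation formed by two independent bits with their minimum and maximum (see [4]). Let $M\ge2$ be an integer, and define $\varepsilon\in(0,1)$ by $1-(1-\varepsilon)^t=1/M$. Then $\varepsilon\ge1/(tM)$. Let $\xi_F$, $F\in\mathcal F$, be independent bits with $\Pr(\xi_F=1)=\varepsilon$. For each $(r-1)$-subset $S$ of $N'$, do the following with fresh randomness.

- Put $\omega_S=\max\{\xi_F:S\subset F\in\mathcal F\}$, so that $\Pr(\omega_S=1)=1/M$.
- Put $E_S=0$ if $\omega_S=1$, and otherwise draw $E_S$ uniformly from $\mathbb Z_M\setminus\{0\}$. Then $E_S$ is uniform on $\mathbb Z_M$.
- Draw shares $(x_{S,v})_{v\in S}\in\mathbb Z_M^S$ uniformly subject to $\sum_{v\in S}x_{S,v}=E_S$.

Define
$$X_v=(x_{S,v})_{S\ni v}\quad(v\in N'),\qquad X_c=\prod_{F\in\mathcal F}\xi_F,$$
and let $\pi=\Pr(X_c=1)>0$.

Let $A\subseteq N'$. The vector $X_A$ contains all shares of $E_S$ when $S\subseteq A$. When $S\not\subseteq A$, the shares of $E_S$ that it contains are uniform, and independent of the bits $\xi_F$ and of the shares of the other sets.

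Two distinct $(r-1)$-subsets of $Kab$ have union $Kab\notin\mathcal F$, so no member of $\mathcal F$ contains both. Hence the variables $E_S$ with $S\subset Kab$ are independent and uniform. It follows that all shares in $X_{Kab}$ are independent and uniform, so
$$I(a;b|K)=0. \tag{10}$$

Next, $H(X_c|X_A)=H\big(X_c\,\big|\,(\omega_S)_{S\subseteq A}\big)$. Let $\pi_A$ be the probability of the event that $\omega_S=1$ for all $S\subseteq A$. This event contains $\{X_c=1\}$. So $H(X_c|X_A)=\pi_A\,h_2(\pi/\pi_A)$, where $h_2$ is the binary entropy function. Since $x\log(1/x)\le h_2(x)\le x\log(e/x)$,
$$\pi\log\frac{\pi_A}{\pi}\le H(X_c|X_A)\le\pi\log\frac{e\,\pi_A}{\pi}. \tag{11}$$

We have $\pi_K=1$ and $\pi_{Ka}=\pi_{Kb}=\pi_{Kd}=1/M$. By (9), both $\pi_{Kad}$ and $\pi_{Kbd}$ are at least $\varepsilon\ge1/(tM)$. Now (11) gives
$$I(c;d|K)=H(X_c|X_K)-H(X_c|X_{Kd})\ge\pi\log(M/e),$$
$$I(a;c|Kd)=H(X_c|X_{Kd})-H(X_c|X_{Kad})\le\pi\log(et).$$
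The other three terms of $\beta_\varphi$ obey the same upper bound. Together with (10),
$$\square_\varphi+C\beta_\varphi\le\pi\big[(2+4C)\log(et)-\log(M/e)\big].$$
For each $C$, the right side is negative when $M$ is large.

Every $\sigma\in G$ fixes $c$ and preserves $\mathcal F$. So every frame $\sigma\varphi$ satisfies (9), and hence the same bound. Lemma 2 with $\eta=\beta$ completes the proof. ∎

By Theorem 2, the Shannon-tight groups in Theorem 4 are, up to relabelling,

- $S_1\times S_{n-1}$ and $S_1\times A_{n-1}$;
- $S_1\times\mathrm{AGL}_1(5)$ and $S_1\times\mathrm{PGL}_2(5)$, of degrees 6 and 7;
- $S_1\times\mathrm{PGL}_2(8)$ and $S_1\times\mathrm{P\Gamma L}_2(8)$, of degree 10.

### D. Transitive groups

**Theorem 5.** *Let $G\le S_n$ be transitive. Then $\overline{\Psi_G^*}$ is not semialgebraic if*

- *$G$ is imprimitive and $n\ge8$, or*
- *$G$ is primitive, $n\ge550$, and $G$ is neither $A_n$ nor $S_n$.*

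*Proof.* First let $G$ preserve a partition into $q\ge2$ blocks $N_1,\dots,N_q$ of size $p\ge2$. Since $pq\ge8$, we have $p\ge4$, or $q\ge4$, or $p=q=3$.

**Imprimitive $G$ with $p\ge4$.** A block is separated, and Lemma 4 applies.

**Imprimitive $G$ with $q\ge4$.** Apply Lemma 3 with $P=\{1,\dots,q\}$, $Q=\{1',\dots,q'\}$ and $\ell>n$. Let $U_1,\dots,U_q$ be fresh independent uniform elements of $W$. For $v\in N_i$ put
$$Z_v=(X_i,\ X_{i'}+vU_i).$$
The second component is a threshold share of $X_{i'}$, as in [20]. One point of $N_i$ carries $X_i$ and an independent uniform vector. Two or more points of $N_i$ carry exactly the information $(X_i,X_{i'},U_i)$. For $A\subseteq N$ put
$$A_1=\{i:|A\cap N_i|\ge1\},\qquad A_2=\{i':|A\cap N_i|\ge2\}.$$
Then
$$H(Z_A)=H(X_{A_1\cup A_2})+|A_1|\log|W|. \tag{12}$$

Choose $\varphi=(K;a,b,c,d)$ so that $Kab$ has exactly one point in each block, and $c,d$ lie in two different blocks that meet $K$. This is possible because $|K|=q-2\ge2$. Every frame $\sigma\varphi$ has the same form.

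For sets between $K$ and $Kabcd$, each of $a,b$ contributes its own element of $P$ to $A_1$, and each of $c,d$ contributes its own element of $Q$ to $A_2$. So the last term of (12) cancels in $\square_\varphi$ and $\alpha_\varphi$, and the first term gives the values of an active frame. Every summand in (4), with $\eta=\alpha$, is thus at most $-C$, and Lemma 2 applies.

**Imprimitive $G$ with $p=q=3$.** Apply Lemma 3 with $P=N_1$ and $Q=\{2',3'\}$. Put $Z_v=X_v$ for $v\in N_1$, and $Z_v=X_{i'}$ for $v\in N_i$, $i=2,3$. Choose $\varphi$ with $Kab=N_1$, $c\in N_2$ and $d\in N_3$, and take $\eta=\alpha$.

If $\sigma(N_1)=N_1$, then $\sigma\varphi$ gives the values of an active frame and contributes at most $-C$ to (4).

Otherwise the three points of $\sigma(Kab)$ carry one variable $Y\in\{X_{2'},X_{3'}\}$. The points $\sigma(c),\sigma(d)$ carry, in some order, the other such variable $Y'$ and some $X_v$ with $v\in N_1$. Then $\alpha_{\sigma\varphi}=0$, and $\square_{\sigma\varphi}=I(X_v;Y'|Y)=0$ by part 3) of Lemma 3. Again Lemma 2 applies.

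Now let $G$ be primitive, with $n\ge550$ and $G\ne A_n,S_n$. By Lemma 4, it suffices to find a separated set in each case of Theorem 3.

**Primitive $G$ in case 1).** Suppose that $r\ge2$. Put $L=\binom mk$, so that $2\le L\le\sqrt n$. Let $P$ consist of the tuples with a prescribed first coordinate. Then $\sqrt n\le|P|\le n/2$. Each image $P'$ of $P$ also prescribes one coordinate, so for $P'\ne P$,
$$|P\setminus P'|\ge\frac nL\Big(1-\frac1L\Big)\ge\frac{\sqrt n}2\ge4.$$

Suppose that $r=1$. Then $2\le k\le m/2$, because $G\ne A_n,S_n$. Also $m\ge10$, because $2^m\ge n$. Let $P$ consist of the $k$-sets that contain the point 1, so that $2\le|P|\le n/2$. Any other image $P'$ consists of the $k$-sets through another point, and
$$|P\setminus P'|=\binom{m-2}{k-1}\ge m-2\ge4.$$

**Primitive $G$ in case 2).** Every $\sigma\ne1$ in $G$ has a power of prime order, so it moves at least $(1-1/\sqrt3)n>0.42n$ points. Let $P$ be a uniformly random subset of $N$, and let $0<z<1$.

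Consider a cycle of $\sigma$ of length $L\ge2$. The positions at which membership in $P$ changes along the cycle form a uniformly random subset of even size. The contribution $Y$ of the cycle to $|P\setminus\sigma(P)|$ is half of that size. Hence
$$\mathbb E\,z^Y=\Big(\frac{1+\sqrt z}2\Big)^L+\Big(\frac{1-\sqrt z}2\Big)^L\le\Big(\frac{1+z}2\Big)^{L/2},$$
where we used $x^L+y^L\le(x^2+y^2)^{L/2}$ for $x,y\ge0$. Different cycles contribute independently. With $z=1/40$, Markov's inequality gives
$$\Pr\big(|P\setminus\sigma(P)|\le3\big)\le40^3\Big(\frac{41}{80}\Big)^{0.21n}<2^{16-n/5}.$$

By the bound on $|G|$, the probability that this happens for some $\sigma\ne1$ is less than $2^{\gamma(n)}$, where
$$\gamma(n)=(1+\log n)\log n+16-\frac n5 .$$
We have $\gamma(550)<92+16-110<0$, and $\gamma$ is decreasing for $n\ge550$. So some $P$ satisfies $|P\setminus\sigma(P)|\ge4$ for every $\sigma\ne1$. Since $G$ is nontrivial, this forces $4\le|P|\le n-4$. Thus $P$ is separated. ∎

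**Corollary 1.** *For $n\ge550$ and any $G\le S_n$, the following are equivalent.*

1. *$\overline{\Psi_G^*}=\Psi_G$.*
2. *$\overline{\Psi_G^*}$ is polyhedral.*
3. *$\overline{\Psi_G^*}$ is semialgebraic.*
4. *Up to relabelling, $G$ is $S_n$, $A_n$, $S_1\times S_{n-1}$ or $S_1\times A_{n-1}$.*

*Proof.* Clearly 1) implies 2), and 2) implies 3). Theorems 2, 4 and 5 show that 3) implies 4). The groups in 4) have the orbit structure of $S_n$ or of $S_1\times S_{n-1}$, so 4) implies 1) by Theorem 1. ∎

The groups $S_6$ and $S_7$ have 56 and 96 conjugacy classes of subgroups, of which 16 and 7 are transitive. In each degree, three intransitive classes are Shannon-tight. By Theorem 4, the other 37 and 86 intransitive classes have regions that are not semialgebraic.

For $n\ge4$, Theorems 4 and 5 omit only the imprimitive groups of degrees 4 and 6 and the primitive groups of degree below 550. Lemma 4 still applies to some of these, for instance to $M_{24}$ by Example 1. Whether one of the finitely many omitted groups has a semialgebraic region different from $\Psi_G$ is left open.
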